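# On a short proof of the minimal number of equivalent representations of models with dependent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a model whose inputs split into independent blocks of dependent variables. Ordering each block yields a representation of the model with independent inputs. Lamboni's representation theorem gives the minimal number of such representations needed to condition on every subset of inputs. We give a short, self-contained proof for arbitrary block distributions. The orderings are explicit, and their covering property follows from one congruence, borrowed from Berlekamp's solution of a card trick. The second part of the theorem, on subsets of bounded size, is false as printed. We prove that its formula holds for subsets meeting at most one dependent block, and we give the correct formula without that restriction.

**Keywords and phrases:** Chain covers, Conditional quantile transform, Dependent sensitivity analysis, Equivalent representations.

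## 1. Introduction

Sensitivity analysis with dependent inputs is often reduced to the independent case ([9, 11]) by generating the inputs one after another from independent innovations ([13, 14, 15]). One ordering only allows conditioning on the inputs that are generated first, so several orderings are needed. For independent blocks of sizes $d_2,\ldots,d_K$, Lamboni ([8], Theorem 1) found that the minimal number of representations is $\prod_{k}\binom{d_k}{\lceil d_k/2\rceil}$. The sensitivity indices of arbitrary subsets in [8] are built on that theorem.

The difficulty is to find $\binom{b}{\lceil b/2\rceil}$ orderings of $b$ elements such that every subset comes first in one of them. In [8], this is done by a greedy search, which can stall (see Section 5.2). The number itself is classical: it is the least number of chains covering the Boolean lattice, by the theorems of Sperner and Dilworth ([3, 16]; see [12] for recent extensions). The shortest self-contained derivations known to us partition the lattice into chains. They use induction on $b$ with symmetric chains ([2]), bracket matching ([5]; see [17] for both), or matchings between consecutive levels. Knuth ([7], Section 6.5, Exercise 1) constructs the orderings from lattice paths.

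In this paper, we use the fact that the chains need not be disjoint. It is then enough to have a rule for deleting one element from a set, such that every set of size less than $b/2$ results from a deletion. We attach one ordering to each set of middle size, and the same sets give the lower bound. Compared with the proofs above, there is no recursion on $b$, no disjointness or symmetry to maintain, no matching theorem and no count of chains.

The deletion rule and its rank computation are not ours. They come from Berlekamp's strategy for Cheney's five-card trick, described by Kleber ([6]; see also [1], Section 2.3.1, and [10]). The modular matchings of Duffus, Kierstead and Snevily ([4]) rest on a similar congruence. Our contribution is to iterate the rule, as a surjection, on a set and on its complement. We have not seen this use elsewhere.

Section 2 constructs the representation attached to given orderings. Section 3 selects the orderings and gives the theorem, with its second part corrected. Its entire proof is in Appendices A–C. Two complements are not used in that proof: Section 3.3 extends the lower bounds to arbitrary representations of a Gaussian model, and Section 4 recalls how the asymptotic distributions in [8] follow. Section 5 gives examples, and Section 6 concludes.

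### General notation

We write $[b]:=\{1,\ldots,b\}$. For $S\subseteq[b]$, $S^c$ is its complement, $|S|$ its size and $\sigma(S)$ the sum of its elements. The *prefixes* of an ordering $(w_1,\ldots,w_b)$ are the sets $\{w_1,\ldots,w_j\}$ with $0\le j\le b$. For $v\subseteq[d]$, the vectors $\mathbf X_v$ and $\mathbf X_{\sim v}$ collect the coordinates of $\mathbf X$ inside and outside $v$. The symbols $\mathcal L(\cdot\mid\cdot)$, $\mathbb V$ and $\overset{d}{=}$ denote conditional law, variance-covariance and equality in distribution. All functions are Borel.

## 2. Dependency functions attached to orderings

Let $f:\mathbb R^d\times\Theta\to\mathbb R^n$ be a model with random inputs $\mathbf X$. As in [8], we assume that

(A1): $[d]$ is partitioned into $o,\pi_2,\ldots,\pi_K$, with $d_k:=|\pi_k|\ge2$ and $o$ possibly empty. The variables $X_i$, $i\in o$, and the vectors $\mathbf X_{\pi_2},\ldots,\mathbf X_{\pi_K}$ are mutually independent.

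Let $\ell=(\mathbf w_2,\ldots,\mathbf w_K)$, where $\mathbf w_k$ is an ordering of $\pi_k$. For $i\in\pi_k$, let $e(i)$ be the set of indices preceding $i$ in $\mathbf w_k$. For $i\in o$, put $e(i)=\emptyset$. Let $F_i(\cdot\mid x)$ be a regular conditional distribution function of $X_i$ given $\mathbf X_{e(i)}=x$, and put
$$Q_i(z\mid x):=\inf\{t:F_i(t\mid x)\ge z\},\qquad 0<z<1.$$

Take independent variables $W_1,\ldots,W_d$, with $W_i\overset d=X_i$ if $e(i)=\emptyset$ and $W_i\sim\mathcal U(0,1)$ otherwise. Following the order in each block, define
$$
Y_i:=\begin{cases}W_i&\text{if }e(i)=\emptyset,\\ Q_i(W_i\mid \mathbf Y_{e(i)})&\text{otherwise,}\end{cases}
\qquad\qquad g_\ell(\mathbf W,\theta):=f(\mathbf Y,\theta).\tag{1}
$$
These are the representations in Equation (32) of [8].

**Definition 1** The representation $g_\ell$ *serves* $v\subseteq[d]$ if $v\cap\pi_k$ is a prefix of $\mathbf w_k$ for every $k\ge2$.

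This is the criterion by which equivalent representations are counted in [8] (Appendix G). It is justified by the following standard property, which is Lemma 3 there.

**Lemma 1** *Under (A1), we have $\mathbf Y\overset d=\mathbf X$, and so $g_\ell(\mathbf W,\theta)\overset d=f(\mathbf X,\theta)$. If $g_\ell$ serves $v$, then $\mathbf Y_v$ is a function of $\mathbf W_v$ and, almost surely,*
$$\mathcal L\big(g_\ell(\mathbf W,\theta)\mid\mathbf W_v\big)=\mathcal L\big(f(\mathbf X,\theta)\mid\mathbf X_v=x\big)\Big|_{x=\mathbf Y_v}.\tag{2}$$

**Proof.** See Appendix A. □

## 3. Selection of equivalent representations

### 3.1. A deletion rule

For a nonempty set $T=\{t_0<t_1<\cdots<t_j\}\subseteq[b]$, define
$$\delta(T):=T\setminus\{t_r\},\qquad r:=\sigma(T)\bmod (j+1)\in\{0,\ldots,j\}.\tag{3}$$

Given $A\subseteq[b]$, empty both $A$ and $A^c$ by applying $\delta$ repeatedly. The ordering $\mathbf w(A)$ lists the elements of $A$ in reverse order of deletion, followed by those of $A^c$ in order of deletion. Its prefixes are therefore
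$$\emptyset\subset\cdots\subset\delta^2(A)\subset\delta(A)\subset A\subset\big(\delta(A^c)\big)^c\subset\big(\delta^2(A^c)\big)^c\subset\cdots\subset[b].\tag{4}$$

**Lemma 2** *Let $0\le p\le\lceil b/2\rceil$. Every $S\subseteq[b]$ with $|S|\le p$ is a prefix of $\mathbf w(A)$ for some $A\subseteq[b]$ with $|A|=p$. If $p=\lceil b/2\rceil$, this holds for every $S\subseteq[b]$.*

**Proof.** See Appendix B. □

### 3.2. Minimal number of representations

By numbering the elements of $\pi_k$ from $1$ to $d_k$, we obtain an ordering $\mathbf w(A_k)$ of $\pi_k$ for each $A_k\subseteq\pi_k$.

**Theorem 1** *Assume (A1), and let $p_k$ be integers with $0\le p_k\le\lceil d_k/2\rceil$, $k=2,\ldots,K$.*

*(i) The minimal number of representations (1) needed to serve all $v\subseteq[d]$ is*
$$R_{\min}=\prod_{k=2}^K\binom{d_k}{\lceil d_k/2\rceil}.\tag{5}$$

*(ii) The minimal number needed to serve all $v$ with $|v\cap\pi_k|\le p_k$ for every $k\ge2$ is*
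$$\prod_{k=2}^K\binom{d_k}{p_k}.\tag{6}$$

*(iii) If $K\ge2$, the minimal number needed to serve those sets in (ii) that meet at most one of $\pi_2,\ldots,\pi_K$ is*
$$\max_{2\le k\le K}\binom{d_k}{p_k}.\tag{7}$$

*The minimum in (ii) is attained by the representations $g_\ell$ with*
$$\ell=\big(\mathbf w(A_2),\ldots,\mathbf w(A_K)\big),\qquad A_k\subseteq\pi_k,\quad|A_k|=p_k.\tag{8}$$
*The minimum in (i) is attained by (8) with $p_k=\lceil d_k/2\rceil$.*

**Proof.** See Appendix C. □

**Remark 1** Point (i) is Theorem 1(i) of [8]. Theorem 1(ii) of [8] assigns the value (7) to the family in Point (ii), and Section 5.3 shows that this is false. The proof given there treats one block at a time, as does its application to single inputs. That reading is Point (iii), so Theorem 1 settles both readings.

### 3.3. Extension to arbitrary representations

Definition 1 of [8] asks informally that the conditional law can be determined from some inputs of the representation. One may wonder whether representations other than (1) could then do better. For special models they can, as a constant $f$ shows. In the worst case they cannot.

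Omit $\theta$, and let $g(\mathbf W)$ be any $\mathbb R^n$-valued function of finitely many independent variables. We say that it *determines* $v$ if, for some index set $I$, the random probability measures $\mathcal L(g(\mathbf W)\mid\mathbf W_I)$ and $\mathcal L(f(\mathbf X)\mid\mathbf X_v)$ have the same distribution. By Lemma 1, $g_\ell$ determines every set that it serves.

**Proposition 1** *Let $\mathbf X$ be centered Gaussian with unit variances, correlations $1/2$ within each $\pi_k$, and all other correlations zero. Let $f$ have a Borel left inverse. If $g(\mathbf W)$ determines both $u$ and $v$, then $u\cap\pi_k$ and $v\cap\pi_k$ are nested for every $k\ge2$. For this model, (5)–(7) are therefore also the minimal numbers of arbitrary representations needed to determine the respective families.*

**Proof.** See Appendix D. □

Such an $f$ exists for every $n\ge1$, because $\mathbb R^d$ is Borel isomorphic to $(0,1)$. When $n=d$, the identity will do.

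## 4. Asymptotic distributions of the estimated indices

For completeness, we recall how Theorem 4 of [8] follows once a representation is available. The argument is the usual delta method, as in [8], and we claim no novelty for it.

Fix $\theta$ and a representation $g=g_\ell$ serving $u$. Write $U=\mathbf W_u$ and $V=\mathbf W_{\sim u}$, and put
$$\Sigma:=\mathbb V[g],\qquad\Sigma_u:=\mathbb V\big[\mathbb E(g\mid U)\big],\qquad\Sigma^{tot}_u:=\mathbb E\big[\mathbb V(g\mid V)\big].$$
The first-order and total indices are $\varphi(\Sigma_u)/\varphi(\Sigma)$ and $\varphi(\Sigma_u^{tot})/\varphi(\Sigma)$. Here $\varphi$ is the trace (first type) or the Frobenius norm $\|\cdot\|_F$ (second type).

With an independent copy $(U',V')$ of $(U,V)$, let
$$D:=g(U,V)-g(U',V),\qquad D':=g(U,V')-g(U',V'),\qquad E:=g(U,V)-g(U',V').$$
Let $(\Lambda,H)$ be either of the pairs
$$\Big(\Sigma_u,\ \tfrac14(DD'^T+D'D^T)\Big),\qquad\Big(\Sigma_u^{tot},\ \tfrac14(DD^T+D'D'^T)\Big).$$
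Let $\widehat\Lambda$ be the mean of $m$ independent copies of $H$, and $\widehat\Sigma$ the mean of $M$ independent copies of $\frac12EE^T$. The two samples may overlap.

**Proposition 2** *Assume (A1), that $f(\mathbf X,\theta)$ has finite fourth moments, and that $\Sigma\ne0$. Let $m,M\to\infty$ with $m/M\to0$. Then $\varphi(\widehat\Lambda)/\varphi(\widehat\Sigma)$ converges in probability to $\varphi(\Lambda)/\varphi(\Sigma)$. Moreover,*
$$\sqrt m\left(\frac{\varphi(\widehat\Lambda)}{\varphi(\widehat\Sigma)}-\frac{\varphi(\Lambda)}{\varphi(\Sigma)}\right)\xrightarrow{\mathcal D}\mathcal N\left(0,\frac{\mathbb V[\operatorname{Tr}(\Gamma H)]}{\varphi(\Sigma)^2}\right).\tag{9}$$
*For the first type, $\Gamma$ is the identity matrix. For the second type, (9) requires $\Lambda\neq0$, and $\Gamma=\Lambda/\|\Lambda\|_F$.*

**Proof.** See Appendix E. □

Note that the kernel $H$ in the limiting variance includes the factor $1/4$ of the estimator.

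## 5. Test cases

### 5.1. One block of four variables

For $b=4$ and $p=2$, rule (3) gives the following orderings.

| $A$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,4\}$ | $\{2,3\}$ | $\{2,4\}$ | $\{3,4\}$ |
|---|---|---|---|---|---|---|
| $\mathbf w(A)$ | 1243 | 3124 | 1432 | 2341 | 4213 | 3421 |

Every pair is a prefix. Every index occurs both first and last, so all singletons and triples are prefixes too. The singleton $\{1\}$ occurs twice, which does no harm.

### 5.2. One block of three variables

For $b=3$ and $p=2$, we obtain $(1,2,3)$, $(3,1,2)$ and $(2,3,1)$. Algorithm 1 of [8] may instead begin with $(1,2,3)$ and $(3,2,1)$. It then requires an ordering that starts with $2$ and has $\{1,3\}$ as a prefix, which is impossible. Thus the orderings cannot be chosen by an unguided greedy search.

### 5.3. Two blocks of two variables

Let $\pi_2=\{1,2\}$, $\pi_3=\{3,4\}$ and $p_2=p_3=1$. Each representation serves exactly one of $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$. The family in Theorem 1(ii) therefore needs four representations, whereas (7) equals two. Two representations do suffice for the four single inputs.

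## 6. Conclusion

We have derived Lamboni's minimal number of representations from the conditional quantile transform and one congruence. For subsets of bounded size, the minimum is a product when the blocks are conditioned on jointly, and a maximum when they are conditioned on one at a time. The proof also finds a representation serving a given subset directly, without storing or searching the whole family.

## Appendix A Proof of Lemma 1

We have $Q_i(z\mid x)\le t$ if and only if $z\le F_i(t\mid x)$. Hence $Q_i$ is Borel, and $Q_i(W_i\mid x)$ has distribution function $F_i(\cdot\mid x)$ when $W_i$ is uniform. Since $W_i$ is independent of $\mathbf Y_{e(i)}$, the successive conditional laws of $\mathbf Y$ and $\mathbf X$ agree within each block. By (A1), $\mathbf Y\overset d=\mathbf X$.

If $g_\ell$ serves $v$, then $e(i)\subseteq v$ for all $i\in v$, so $\mathbf Y_v$ is a function of $\mathbf W_v$. The remaining steps of (1) compute $\mathbf Y$ from $\mathbf Y_v$ and $\mathbf W_{\sim v}$, and $\mathbf W_{\sim v}$ is independent of $\mathbf W_v$. Thus $\mathcal L(\mathbf Y\mid\mathbf W_v)$ depends only on $\mathbf Y_v$, and by the tower property it equals $\mathcal L(\mathbf Y\mid\mathbf Y_v)$. Applying $f(\cdot,\theta)$ gives (2). □

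## Appendix B Proof of Lemma 2

We claim that every $S\subseteq[b]$ with $j:=|S|<b/2$ equals $\delta(T)$ for some $T\subseteq[b]$. Choose $i\in\{1,\ldots,j+1\}$ with $i\equiv-\sigma(S)\pmod{j+1}$. As $|S^c|\ge j+1$, we can let $x$ be the $i$-th smallest element of $S^c$ and put $T:=S\cup\{x\}$. Exactly $x-i$ elements of $S$ lie below $x$, so $x=t_{x-i}$. Since
$$\sigma(T)=\sigma(S)+x\equiv x-i\pmod{j+1},$$
rule (3) deletes $x$. This proves the claim.

If $|S|\le p$, repeating the claim gives $S=\delta^{\,p-|S|}(A)$ with $|A|=p$, because all sizes below $p$ are less than $b/2$. If $|S|>p=\lceil b/2\rceil$, then $|S^c|<b-p\le b/2$, and the claim likewise gives $S^c=\delta^{\,|S|-p}(A^c)$ with $|A^c|=b-p$. In both cases $S$ appears in (4). □

## Appendix C Proof of Theorem 1

For Points (i) and (ii), take $p_k=\lceil d_k/2\rceil$ in the case of (i). There are $\prod_k\binom{d_k}{p_k}$ representations in (8). They serve all the required sets $v$, by Lemma 2 applied to each $v\cap\pi_k$. Conversely, the $\prod_k\binom{d_k}{p_k}$ sets $A_2\cup\cdots\cup A_K$ with $A_k\subseteq\pi_k$ and $|A_k|=p_k$ must all be served. A representation serves only one of them, since an ordering has only one prefix of each size.

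For Point (iii), let $R$ be the maximum in (7). For each $k$, list the orderings $\mathbf w(A_k)$ with $|A_k|=p_k$, repeating some to reach length $R$. Let the $r$-th representation use the $r$-th entry of every list. These $R$ representations suffice, by Lemma 2 and because $\emptyset$ is a prefix of every ordering. Conversely, for each $k$, the $\binom{d_k}{p_k}$ subsets of $\pi_k$ of size $p_k$ need distinct representations. □

## Appendix D Proof of Proposition 1

Let $h$ be the left inverse of $f$, put $\mathbf Y:=h(g(\mathbf W))$, and let $I,J$ be index sets corresponding to $u,v$. Taking images under $h$ shows that $\mathcal L(\mathbf Y\mid\mathbf W_I)$ and $\mathcal L(\mathbf X\mid\mathbf X_u)$ have the same distribution. Averaging gives $\mathbf Y\overset d=\mathbf X$. The covariance matrix is positive definite, so $Y_1,\ldots,Y_d$ are linearly independent in $L^2$.

Write the Gaussian regression as $\mathbb E[\mathbf X\mid\mathbf X_u]=C\mathbf X_u$. Almost surely, the $u$-marginal of $\mathcal L(\mathbf X\mid\mathbf X_u)$ is a point mass at some $y$, and the mean of this measure is $Cy$. The same is then true of $\mathcal L(\mathbf Y\mid\mathbf W_I)$, for which $y$ must be $\mathbf Y_u$. Hence $\mathbb E[\mathbf Y\mid\mathbf W_I]=C\mathbf Y_u$.

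On the linear span of $Y_1,\ldots,Y_d$, the operator $\mathbb E[\cdot\mid\mathbf W_I]$ is therefore the orthogonal projection $P_u$ onto the span of $\mathbf Y_u$. Likewise, $\mathbb E[\cdot\mid\mathbf W_J]$ acts as $P_v$. These operators commute, since by independence both products equal $\mathbb E[\cdot\mid\mathbf W_{I\cap J}]$.

Suppose that some $\pi_k$ contains $a\in u\setminus v$ and $c\in v\setminus u$. Checking covariances with each $Y_i$, $i\in v$, gives
$$P_vY_a=\frac1{|v\cap\pi_k|+1}\sum_{i\in v\cap\pi_k}Y_i,$$
where $Y_c$ has a nonzero coefficient. But $P_vY_a=P_vP_uY_a=P_uP_vY_a$ lies in the span of $\mathbf Y_u$, which contradicts linear independence.

Nested sets of equal size coincide. So the lower bounds of Appendix C apply with "determines" in place of "serves". The upper bounds follow from Theorem 1 and Lemma 1. □

## Appendix E Proof of Proposition 2

Write $\mu(U):=\mathbb E[g\mid U]$. Given $(U,U')$, the vectors $D$ and $D'$ are independent with common mean $\mu(U)-\mu(U')$, so $\mathbb E[DD'^T]=2\Sigma_u$. Given $V$, the vector $D$ is a difference of two independent copies of $g$, so $\mathbb E[DD^T]=2\Sigma^{tot}_u$, and likewise for $D'$. Hence $\mathbb E[H]=\Lambda$. Also $\mathbb E[\frac12EE^T]=\Sigma$. Consistency follows from the law of large numbers and $\varphi(\Sigma)>0$.

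Both kernels are square integrable. As $\varphi$ is Lipschitz,
$$\varphi(\widehat\Sigma)-\varphi(\Sigma)=O_P(M^{-1/2})=o_P(m^{-1/2}).$$
As the symmetric matrix $\Gamma$ is the gradient of $\varphi$ at $\Lambda$,
$$\varphi(\widehat\Lambda)-\varphi(\Lambda)=\operatorname{Tr}\big(\Gamma(\widehat\Lambda-\Lambda)\big)+o_P(m^{-1/2}).$$
The central limit theorem for $\operatorname{Tr}(\Gamma H)$ and Slutsky's theorem give (9). □

## References

[1] Chen, A., Cummins, T., De Francesco, R., Greene, J., Khovanova, T., Meng, A., Parida, T., Pulugurtha, A., Swaroop, A. and Tsui, S. (2024). Card tricks and information. arXiv:2405.21007.

[2] de Bruijn, N. G., van Ebbenhorst Tengbergen, C. and Kruyswijk, D. (1951). On the set of divisors of a number. *Nieuw Archief voor Wiskunde (2)* **23** 191–193.

[3] Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Annals of Mathematics* **51** 161–166.

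[4] Duffus, D. A., Kierstead, H. A. and Snevily, H. S. (1994). An explicit 1-factorization in the middle of the Boolean lattice. *Journal of Combinatorial Theory, Series A* **65** 334–342.

[5] Greene, C. and Kleitman, D. J. (1976). Strong versions of Sperner's theorem. *Journal of Combinatorial Theory, Series A* **20** 80–88.

[6] Kleber, M. (2002). The best card trick. *The Mathematical Intelligencer* **24**(1) 9–11.

[7] Knuth, D. E. (1998). *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed. Addison-Wesley, Reading.

[8] Lamboni, M. (2021). On dependent generalized sensitivity indices and asymptotic distributions. arXiv:2104.12938. Revised as "On dependency models and dependent generalized sensitivity indices". Our numbering follows the version with the former title.

[9] Lamboni, M. and Kucherenko, S. (2021). Multivariate sensitivity analysis and derivative-based global sensitivity measures with dependent variables. *Reliability Engineering & System Safety* **212** 107519.

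[10] Levy, D. and Malinovsky, Y. (2026). Around the clock. New twists on Fitch Cheney's five-card trick. arXiv:2611.02424.

[11] Mara, T. A., Tarantola, S. and Annoni, P. (2015). Non-parametric methods for global sensitivity analysis of model output with dependent inputs. *Environmental Modelling & Software* **72** 173–183.

[12] Nagy, Z. L. and Patkós, B. (2026). Chain covers in the Boolean lattice. arXiv:2606.29385.

[13] O'Brien, G. L. (1975). The comparison method for stochastic processes. *The Annals of Probability* **3** 80–88.

[14] Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics* **23** 470–472.

[15] Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* **139** 3921–3927.

[16] Sperner, E. (1928). Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift* **27** 544–548.

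[17] Zeilberger, D. (2010). $\binom52$ proofs that $\binom nk\le\binom n{k+1}$ if $k<n/2$. arXiv:1003.1273.
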